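# Second Order Expansions for the Rescaled Bootstrap Test of Concavity and a Limit to Its Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang (2019) tests concavity of a distribution function by a rescaled bootstrap and leaves the choice of its tuning parameters open. We expand the null rejection probability of the supremum version of this test to second order. The tuning parameters are deterministic, and the density is fixed, has a finite positive number of flat pieces, and decreases at a polynomial rate elsewhere. The expansion shows that the bootstrap lengthens each flat piece, at each end, by the second moment of a Brownian maximum. If the density leaves its flat pieces like a power $\gamma\ge0$ of the distance, then no tuning makes the error in rejection probability $o(n^{-1/(2\gamma+3)})$ at both this density and the uniform one. We identify the best constant and the step size that attains it. A multiscale critical value reduces the error at the same densities to $n^{-1/(2\gamma+1)}+n^{-1/2}$, up to logarithms. For $\gamma\ge1/2$, on a class of densities with one flat piece, no estimator of the limiting critical value has a better polynomial rate.

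**Keywords:** Least concave majorant, rescaled bootstrap, second order expansion, lower bound, test of concavity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent nonnegative observations with distribution function $F$ and empirical distribution function $\mathbb F_n$. Write $\mathcal Mg$ for the least concave majorant of $g$ on $\mathbf R_+$, and $\mathcal Dg\equiv\mathcal Mg-g$. For $\alpha\in(0,1)$, the supremum test of Fang (2019) rejects concavity of $F$ when
$$\sqrt n\|\mathcal D\mathbb F_n\|_\infty>\hat c_{1-\alpha}\equiv\max\{\kappa_n,\hat c^*_{1-\alpha}\}.$$
Here $\hat c^*_{1-\alpha}$ is the conditional $(1-\alpha)$th quantile of
$$t_n^{-1}\big\|\mathcal D(\mathbb F_n+t_n\sqrt n\{\mathbb F_n^*-\mathbb F_n\})-\mathcal D\mathbb F_n\big\|_\infty,\tag{1.1}$$
and $\mathbb F_n^*$ is the bootstrap empirical distribution function. The floor $\kappa_n$ takes care of strictly concave $F$ through a Kiefer–Wolfowitz theorem. The rescaled bootstrap (1.1), due to Dümbgen (1993), takes care of affine segments. Lemma 3.1 and the proof of Theorem 3.1 in Fang (2019) give the following.

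**Theorem 1.1.** *Let $F$ be concave, $t_n\to0$, $\sqrt nt_n\to\infty$ and $\kappa_n\to0$. Suppose that the limiting distribution function of $\sqrt n\|\mathcal D\mathbb F_n\|_\infty$ is continuous and strictly increasing at its $(1-\alpha)$th quantile $c>0$. Then $\hat c_{1-\alpha}\to c$ in probability, and*
$$\mathcal E_n(F)\equiv P_F(\sqrt n\|\mathcal D\mathbb F_n\|_\infty>\hat c_{1-\alpha})-\alpha\to0.$$

This result does not distinguish between admissible steps $t_n$. Yet in Fang's simulations at the uniform distribution with $n=1000$, the 5% test rejects between about 6% and 10% of the time, depending on $t_n$. Fang leaves the choice of $t_n$ and $\kappa_n$ for future work. We determine how far Theorem 1.1 can be improved by this choice.

Our first set of results expands $\hat c_{1-\alpha}$ and $\mathcal E_n(F)$ for densities with finitely many flat pieces and polynomial decrease elsewhere. Two effects compete. Sampling noise in $\mathbb F_n$ lowers the critical value by an amount of order $1/(\sqrt nt_n)$. The step $t_n$ blurs the ends of the flat pieces, which raises it.

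Our second set of results draws the consequences. Suppose that the density leaves its flat pieces like the power $\gamma$ of the distance. The table gives the best order that deterministic tuning can achieve for the larger of the errors at this density and at the uniform one. The last column is an upper bound, up to logarithms, for a different critical value constructed in Section 3.2.

| End of the flat piece | Best $t_n$ | Best error with (1.1) | Multiscale error |
|---|---|---|---|
| jump, $\gamma=0$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| kink, $\gamma=1$ | $n^{-3/10}$ | $n^{-1/5}$ | $n^{-1/3}$ |
| general $\gamma$ | $n^{-(2\gamma+1)/(4\gamma+6)}$ | $n^{-1/(2\gamma+3)}$ | $n^{-1/(2\gamma+1)}+n^{-1/2}$ |

Earlier work on this statistic at densities with flat pieces concerns first order limits and least favorable distributions; see Durot (2003), Kulikov and Lopuhaä (2008), Balabdaoui and Pitman (2011), Beare and Fang (2017) and Beare (2021). The closest work on the step size is that of Hong and Li (2018, 2020), discussed in Section 3.3. We know of no earlier rate for $\mathcal E_n(F)$.

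Throughout, $f$ is the right derivative of $F$, and $Q$ is its quantile function, with $Q(0)=0$. For a set $K$, $F(K)$ and $\mathbb F_n(K)$ denote its mass and its empirical mass. We write $W$ for Brownian motion and $\mathbb G\equiv\mathbb B\circ F$ with $\mathbb B$ a Brownian bridge. The support of $\mathbb G$ is $\mathcal C\equiv\{w\circ F:w\in C[0,1],\ w(0)=w(1)=0\}$. The letter $C$ denotes positive constants that may change from line to line.

Section 2 states the expansions. Section 3 gives the lower bounds and the new critical value. Section 4 compares the theory with published simulations, and Section 5 concludes. Proofs are in Appendix A.

## 2. The Second Order Expansions

A *flat piece* is a maximal nondegenerate interval on which $F$ is affine with positive slope.

**Assumption 2.1.** (i) The observations are i.i.d., and $F$ is continuous and concave on $\mathbf R_+$ with $F(0)=0$. (ii) The flat pieces are $I_j=[a_j,b_j]$, $j=1,\dots,J$, with $1\le J<\infty$. (iii) There are $c_0,\nu>0$ such that
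$$f(y)\le f(x)\{1-c_0(F(y)-F(x))^\nu\}$$
whenever $0<x<y$ and $(x,y)$ meets no flat piece.

Part (iii) requires neither smoothness nor bounded support. For a piecewise smooth $f$, it holds if $-f'/f^2\ge(1-F)^\tau/C$ on the support outside the flat pieces, for some $\tau\ge0$. This is the kind of curvature bound used by Fang (2019).

We first describe the limit law. For a triple $\theta=(a,x,b)$ with $0\le a<x<b$, put
$$\lambda\equiv\frac{b-x}{b-a},\qquad\theta[g]\equiv\lambda g(a)+(1-\lambda)g(b)-g(x).$$
Then $\mathcal Dg(x)$ is the supremum of zero and of all $\theta[g]$ with middle point $x$. Let $\Theta_0$ be the set of triples contained in a single flat piece, and define
$$T_t(g)\equiv\|\mathcal D(F/t+g)\|_\infty\quad(t>0),\qquad T_0(g)\equiv\sup_{\theta\in\Theta_0}\theta[g].$$
The test statistic is $T_{1/\sqrt n}(\sqrt n\{\mathbb F_n-F\})$, and its weak limit is $T_0(\mathbb G)$.

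Let $H$ be the distribution function of the largest gap between $W$ and its concave majorant on $[0,1]$. Its density $h$ is continuous and positive on $(0,\infty)$ by Lemma A.2. Put $m_j\equiv F(I_j)$. Gaps are unchanged by adding affine functions, so Brownian scaling and independent increments show that $T_0(\mathbb G)$ has distribution function
$$H_F(s)=\prod_{j=1}^JH(s/\sqrt{m_j}).$$
We denote its density by $h_F$ and its $(1-\alpha)$th quantile by $c=c(F)$.

Next we describe the ends of the flat pieces. Let $\Psi_j\ge0$ be the affine function that agrees with $F$ on $I_j$, minus $F$. For $y\ge0$, set
$$\psi_j^-(y)\equiv\Psi_j(Q(F(a_j)-y)),\qquad\psi_j^+(y)\equiv\Psi_j(Q(F(b_j)+y)),$$
with value $\infty$ if the argument of $Q$ is outside $[0,1]$. These functions are convex and vanish only at zero. Define
$$\ell_j(t)\equiv\sum_\pm E\Big[\Big(\sup_{y\ge0}\{W(y)-\psi_j^\pm(y)/t\}\Big)^2\Big],\qquad B_F(t)\equiv\frac c2\sum_{j=1}^J\pi_j\frac{\ell_j(t)}{m_j},$$
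where the weights $\pi_j$ sum to one and are proportional to $h(c/\sqrt{m_j})/\{\sqrt{m_j}H(c/\sqrt{m_j})\}$. Let $\ell\equiv\sum_j\ell_j$. By dominated convergence, $\ell(t)\downarrow0$ as $t\downarrow0$. Only *inner* endpoints, those at which $0<F<1$, contribute to $\ell$.

**Theorem 2.1.** *If Assumption 2.1 holds, then for every $k\ge1$, as $t\downarrow0$,*
$$P(T_t(\mathbb G)>c)=\alpha+h_F(c)B_F(t)+o(\ell(t)+t^k).$$

The correction is the first order effect of replacing each $m_j$ by $m_j+\ell_j(t)$ in $H_F$. In this sense a step $t$ lengthens the $j$th flat piece by $\ell_j(t)$.

To describe the sampling noise, let $\Pi$ be the law of $\mathbb G$ given $T_0(\mathbb G)=c$, which is constructed in Lemma A.3. For $g^*\in\mathcal C$ with $T_0(g^*)=c$, let $\Theta(g^*)$ be the compact set of triples in $\Theta_0$ with $\theta[g^*]=c$. For bounded $g$, define
$$\Delta(g,g^*)\equiv\min_{\theta\in\Theta(g^*)}\{\mathcal M_{I_j}g(x)-\lambda g(a)-(1-\lambda)g(b)\}\ge0.$$
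Here $\mathcal M_{I_j}$ is the concave majorant over the flat piece containing $\theta$, and the minimum is read as an infimum if $g$ is discontinuous. Set
$$L_F(g)\equiv\int\Delta(g,g^*)\,\Pi(\mathrm dg^*),\qquad A_F\equiv\int L_F\,\mathrm d\Pi.$$

**Assumption 2.2.** The sequences $t_n$ and $\kappa_n$ are deterministic and positive, and $t_n$, $\kappa_n$ and $\epsilon_n\equiv1/(\sqrt nt_n)$ tend to zero.

Every tuning allowed by Fang (2019) satisfies this assumption.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold. Fix $k\ge1$ and put $r_n\equiv\epsilon_n+\ell(t_n)+t_n^k$. Then $0<A_F<\infty$, and*
$$\hat c_{1-\alpha}=c+B_F(t_n)-\epsilon_nL_F(\sqrt n\{\mathbb F_n-F\})+o_p(r_n),\tag{2.1}$$
$$\mathcal E_n(F)=h_F(c)\Big\{\frac{A_F}{\sqrt nt_n}-B_F(t_n)+B_F(n^{-1/2})\Big\}+o(r_n).\tag{2.2}$$

The floor $\kappa_n$ does not appear. At the uniform distribution $U$ on $[0,1]$ we have $\ell\equiv0$. Hence, for every step bounded by a negative power of $n$, the test over-rejects at $U$ for all large $n$, by an amount of exact order $1/(\sqrt nt_n)$.

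## 3. Calibrating the Test

### 3.1. The Tuning Parameters

**Definition 3.1.** A distribution function satisfying Assumption 2.1 is *of type* $\gamma\ge0$ if it has an inner endpoint, at each inner endpoint $\psi_j^\pm(y)\sim\beta y^{\gamma'+1}$ as $y\downarrow0$ for some $\beta>0$ and $\gamma'\ge0$, and $\gamma$ is the largest of these $\gamma'$.

A jump of $f$ gives $\gamma'=0$, and a kink gives $\gamma'=1$. We show in the appendix that such an endpoint contributes
$$\{\mu_{\gamma'}+o(1)\}(t/\beta)^{2/(2\gamma'+1)},\qquad\mu_{\gamma'}\equiv E\Big[\Big(\sup_{y\ge0}\{W(y)-y^{\gamma'+1}\}\Big)^2\Big],\tag{3.1}$$
to $\ell_j(t)$. For example, $\mu_0=1/2$. Hence $h_F(c)B_F(t)\sim\bar B_Ft^{2/(2\gamma+1)}$ for a constant $\bar B_F>0$. Put $\bar A_F\equiv h_F(c(F))A_F$ and
$$\Gamma(z)\equiv\max\big\{\bar A_U/z,\ |\bar A_F/z-\bar B_Fz^{2/(2\gamma+1)}|\big\},\qquad z>0.$$
This function is positive and continuous, and it diverges at $0$ and at $\infty$.

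**Theorem 3.1.** *Let $F$ be of type $\gamma$, and let Assumption 2.2 hold. The tuning sequences may depend on $F$.*

1. *Writing $t_n=z_nn^{-(2\gamma+1)/(4\gamma+6)}$, we have*
$$n^{1/(2\gamma+3)}\max\{\mathcal E_n(U),|\mathcal E_n(F)|\}=\Gamma(z_n)(1+o(1)).$$
*Thus the lower limit of the left side is at least $\min\Gamma>0$, with equality when $z_n$ minimizes $\Gamma$.*
2. *There is $\delta>0$, not depending on the tuning, such that*
$$\liminf_{n\to\infty}P_F\big(|\hat c_{1-\alpha}-c|>\delta n^{-1/(2\gamma+3)}\big)\ge\delta.$$

Part 1 uses two distributions because the leading terms of (2.2) can cancel at one. Part 2 shows that the critical value does not benefit from this cancellation. Since $\gamma$ is arbitrary, no polynomial rate in Theorem 1.1 holds for all $F$ satisfying Assumption 2.1, however the deterministic tuning is chosen. Moreover, no step is rate optimal for two different types.

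### 3.2. A Multiscale Critical Value

We now show that the barrier comes from the rescaled bootstrap. Say that $[a,b]$ is *retained* if
$$\big|\sqrt{\mathbb F_n(K)}-\sqrt{\mathbb F_n(K')}\big|\le\chi_n\equiv n^{-1/2}\log n$$
for all subintervals $K,K'\subset[a,b]$ of equal length. Let $\tilde c_{1-\alpha}$ be the larger of $\kappa_n$ and the conditional $(1-\alpha)$th quantile of
$$\sup\big\{\theta[\sqrt n\{\mathbb F_n^*-\mathbb F_n\}]:[a,b]\text{ is retained}\big\}.$$
This construction does not use $\gamma$.

For a minimax comparison, let $\mathcal F_\gamma$ consist of the distributions on $[0,1)$ with nonincreasing density $f$ taking values in $[1/4,4]$ such that, for some $b_1\in[1/4,3/4]$, $f$ is constant on $[0,b_1)$ and
$$f(0)-f(y)\ge\tfrac14(y-b_1)^\gamma,\qquad f(x)-f(y)\ge\tfrac14(y-x)^{\gamma+1}\qquad(b_1\le x<y<1).$$

**Theorem 3.2.** *Let $\kappa_n\to0$, and put $s_n\equiv(n^{-1}\log^2n)^{1/(2\gamma+1)}+n^{-1/2}\log^5n$.*

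1. *If $F$ is of type $\gamma$, or if $F=U$ and $\gamma=0$, then $P_F(|\tilde c_{1-\alpha}-c|>Cs_n)\le C/n$, and*
$$P_F(\sqrt n\|\mathcal D\mathbb F_n\|_\infty>\tilde c_{1-\alpha})=\alpha+O(s_n).$$
2. *If $\gamma\ge1/2$, the first bound holds uniformly over $\mathcal F_\gamma$. Conversely, there is $\delta>0$ such that, for all large $n$ and every estimator $\check c$,*
$$\sup_{F\in\mathcal F_\gamma}P_F\big(|\check c-c(F)|>\delta n^{-1/(2\gamma+1)}\big)\ge\delta.$$

At the distributions in Part 1, the two tests use the same statistic and their critical values have the same probability limit. This remains true under contiguous alternatives. We make no claim about the level of either test uniformly over all concave $F$.

### 3.3. Comparisons with Existing Results

Dümbgen (1993) and Fang and Santos (2019) establish consistency of the rescaled bootstrap. Hong and Li (2018, 2020) discuss its approximation error by expanding the functional in powers of the step, and the tradeoff between bias and a noise term of order $1/(\sqrt nt_n)$ appears in their work. A bias of order $t_n$ would suggest $t_n=n^{-1/4}$. By Theorem 3.1, that choice is rate optimal here only for $\gamma=1/2$.

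The description of the limit by triples follows Beare and Shi (2019), who estimate a contact set of triples in a two sample problem; see also Linton, Song and Whang (2010). Our $\tilde c_{1-\alpha}$ combines that idea with a multiscale screening in the spirit of Dümbgen and Walther (2008). The lengthening in Theorem 2.1 resembles the boundary corrections of Siegmund (1979). In Lemma A.3 we condition on all but one Gaussian coordinate, which is the stratification method of Davydov, Lifshits and Smorodina (1998).

## 4. Simulation Evidence

We have run no new simulations. The rejection rates below are taken from Appendix C of Fang (2019), for $F=U$, $n=1000$, $\alpha=0.05$ and $\kappa_n=n^{-1/7}$. Theorem 2.2 predicts that the last row is roughly constant.

| $t_n$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/7}$ |
|---|---|---|---|---|---|
| Rejection rate | 0.096 | 0.074 | 0.068 | 0.063 | 0.061 |
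| $\sqrt nt_n(\text{rate}-0.05)$ | 0.15 | 0.13 | 0.14 | 0.13 | 0.13 |

Fang's design with two flat pieces and an exponential tail is of type 0, so the optimal order of the step is $n^{-1/6}$. The rates reported for that design and step lie between 0.041 and 0.058, and they hardly vary with $\kappa_n$. With Monte Carlo standard errors near 0.008, these figures are only an illustration.

## 5. Conclusion

For a density of type $\gamma$, the best deterministic tuning of the rescaled bootstrap estimates the critical value at rate $n^{-1/(2\gamma+3)}$. The same rate limits the error in rejection probability once the uniform density is also considered. A multiscale contact set does strictly better. Data dependent steps, $L^p$ statistics and infinitely many flat pieces are not covered by our results.

## Appendix A. Proofs of Main Results

The proofs rely on four lemmas, stated and proved at the end of this appendix. For a triple, write $p\equiv F(x)-F(a)$ and $q\equiv F(b)-F(x)$. For $g=w\circ F$, let $N(g)$ be the Hölder seminorm of $w$ of order $1/3$. If $w$ is a Brownian motion or bridge, $N(g)$ has Gaussian tails by Fernique's theorem. Put $e\equiv F^2-F\in\mathcal C$, so that $N(e)\le1$. We often use that $\theta[F]\le0$ and that $\mathcal D$ is 2-Lipschitz.

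**Proof of Theorem 2.1.** Put $r\equiv\ell(t)+t^k$ and $R\equiv\log(1/r)\le k\log(1/t)$. Write $\mathbb W\equiv W\circ F$ and $\mathbb G=\mathbb W-W(1)F$. Define
$$M_j^+(t)\equiv\sup_{y\ge b_j}\{\mathbb W(y)-\mathbb W(b_j)-\Psi_j(y)/t\},$$
and define $M_j^-(t)$ in the same way over $[0,a_j]$, with base point $a_j$. Then $M_j\equiv(M_j^-,M_j^+)$ satisfies $E|M_j(t)|^2=\ell_j(t)$. For $z\in\mathbf R_+^2$, let $S_j(z)$ be the supremum of $\theta[\mathbb W+z_11_{\{a_j\}}+z_21_{\{b_j\}}]$ over triples in $I_j$. We call $z$ a lift. Note that $T_0(\mathbb G)=\max_jS_j(0)$.

*Step 1: Bounds at the endpoints.* Let $\psi$ be one of the $\psi_j^\pm$. Convexity gives $\psi(s^2y)\ge s^2\psi(y)$ for $s\ge1$. By Brownian scaling,
$$\ell_j(t)\le\ell_j(st)\le s^2\ell_j(t).\tag{A.1}$$
Also $\psi(9r)\ge t\sqrt r$. Otherwise the corresponding supremum would be at least $\max_{[0,9r]}W-\sqrt r$, and its second moment would be at least $4r>\ell(t)$.

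Consequently $\psi(y)/t\ge y/(9\sqrt r)$ for $y\ge9r$. Comparison with Brownian motion with linear drift gives two facts, uniformly in $t'\in[t/2,2t]$. First, $|M_j(t')|/\sqrt r$ has uniformly exponential tails. Second, with probability tending to one, the suprema defining $M_j(t')$ are attained within mass $\sqrt r$ of $I_j$.

Near an inner endpoint $Q$ is Lipschitz, so $\Psi_j$ reaches $t\sqrt r$ within distance $Cr$. Beyond an endpoint with $F=1$, $\Psi_j$ grows linearly. Convexity therefore yields
$$\operatorname{dist}(y,I_j)\le Cr+C(\sqrt r+t)\Psi_j(y)/t,\qquad y\ge0.\tag{A.2}$$

*Step 2: Replace the path outside each flat piece by a lift.* Put $\zeta\equiv r^{1/4}+t^{1/2}$ and, coordinatewise,
$$\overline M_j\equiv M_j\Big(\frac t{1-\zeta}\Big)+r^{3/4},\qquad\underline M_j\equiv\Big(M_j\Big(\frac t{1+\zeta}\Big)-r^{3/4}\Big)_+.$$
Outside an event of probability $o(r)$, we have $N(\mathbb W)\le R$ and $\max_j|\overline M_j|\le r^{1/3}$. We claim that then, for small $t$,
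$$\max_jS_j(\underline M_j)>c\ \Longrightarrow\ T_t(\mathbb G)>c\ \Longrightarrow\ \max_jS_j(\overline M_j)>c.\tag{A.3}$$

The function $Z_j\equiv\mathbb W-(1/t-W(1))\Psi_j$ differs from $F/t+\mathbb G$ by an affine function. It is at most $R$, and it equals $\mathbb W$ on $I_j$. By (A.2), for $y\ge b_j$,
$$\mathbb W(y)-\frac{1+\zeta}t\Psi_j(y)-r^{3/4}\le Z_j(y)\pm R^8(y-b_j)\le\mathbb W(y)-\frac{1-\zeta}t\Psi_j(y)+r^{3/4}.\tag{A.4}$$
The analogous bound holds for $y\le a_j$.

Suppose that $\theta[F/t+\mathbb G]>c$. By Lemma A.1, $x$ is interior to some $I_j$, and $\lambda$, $1-\lambda$ and $b-a$ are at least $R^{-3}/C$. Since $\theta[Z_j]>0$ and $Z_j(x)\ge-R$, both $|Z_j(a)|$ and $|Z_j(b)|$ are at most $CR^4$. The chord of $Z_j$ over $[a,b]$ thus has absolute slope at most $R^8$. If $b>b_j$, then by (A.4) its height at $b_j$ is at most $\mathbb W(b_j)+\overline M_j^+$, and similarly on the left. Clipping $[a,b]$ to $I_j$ proves the second implication.

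Conversely, take a triple in $I_j$ whose value under the lift $\underline M_j$ exceeds $c$. Its unlifted value exceeds $c/2$, so its length is at least $R^{-3}/C$. Move each endpoint that carries a positive lift to a point attaining the corresponding supremum in $M_j(t/(1+\zeta))$. By (A.4), $|Z_j|\le R$ at the new endpoints, so the new chord has absolute slope at most $R^8$. By (A.4) again, it passes on or above both lifted points. This proves the first implication.

*Step 3: Compute the probabilities.* Let $V_j$ denote either $\overline M_j$ for all $j$, or $\underline M_j$ for all $j$. By (A.1), $E|V_j|^2=\ell_j(t)+o(r)$. Put
$$E_j\equiv\{S_j(0)\le c<S_j(V_j)\},\qquad O_j\equiv\{S_i(0)\le c\text{ for all }i\ne j\}.$$
Then $P(\max_jS_j(V_j)>c)=\alpha+P(\bigcup_j(E_j\cap O_j))$. By Lemma A.2 and scaling, as $z\to0$,
$$P(S_j(0)\le c<S_j(z))\sim k_j|z|^2,\qquad k_j\equiv\frac{c\,h(c/\sqrt{m_j})}{2m_j^{3/2}}.$$
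The functions $S_j(\cdot)$ are independent. Bounding all lifts by $r^{1/3}$ gives $P(E_i\cap E_j)\le Cr^{4/3}+o(r)$ for $i\ne j$. Moreover, $V_j$ and $O_j$ depend only on increments outside $I_j$. Hence
$$P(E_j\cap O_j)=k_jE[|V_j|^21_{O_j}]+o(r).$$

With probability tending to one, $V_j$ equals its version computed from the two windows of mass $\sqrt r$ next to $I_j$. Deleting these windows from the other flat pieces changes $1_{O_j}$ with probability tending to zero, because paths are continuous and $P(S_i(0)=c)=0$. The two modified variables are independent, and $|V_j|^2/r$ is uniformly integrable. Therefore $E[|V_j|^21_{O_j}]=\ell_j(t)P(O_j)+o(r)$. Finally, $\sum_jk_j\ell_j(t)P(O_j)=h_F(c)B_F(t)$, and (A.3) completes the proof. ∎

**Proof of Theorem 2.2.** By passing to subsequences, we may assume that $\epsilon_n/r_n\to w_1$ and $B_F(t_n)/r_n\to w_2$, both finite.

*Step 1: Reduce to Gaussian processes.* Define
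$$T_n^*(g,g^*)\equiv\|\mathcal D(F/t_n+g^*+\epsilon_ng)-\epsilon_n\mathcal D(\sqrt nF+g)\|_\infty.$$
The statistic (1.1) is $T_n^*$ evaluated at the empirical and bootstrap processes. This map is $4\epsilon_n$-Lipschitz in $g$ and 2-Lipschitz in $g^*$, and $T_n^*(0,\cdot)=T_{t_n}$.

For fixed $g$, let $q_n^\pm(g)$ be the quantile of $T_n^*(g,\mathbb G)$ at level $1-\alpha\pm C/n$. These quantiles are $4\epsilon_n$-Lipschitz in $g$. By Lemma A.4, with probability $1-O(1/n)$,
$$\big|\sqrt n\|\mathcal D\mathbb F_n\|_\infty-T_{1/\sqrt n}(\mathbb G)\big|\le\omega_n,\qquad q_n^-(\mathbb G)-\omega_n\le\hat c^*_{1-\alpha}\le q_n^+(\mathbb G)+\omega_n,\tag{A.5}$$
where $\omega_n\equiv Cn^{-1/2}\log^2n$. Since $r_n\ge\max\{\epsilon_n,t_n^k\}\ge n^{-k/(2k+2)}$, both $\omega_n$ and $1/n$ are $o(r_n)$.

*Step 2: Expand the quantiles.* Fix $g\in\mathcal C$. The function inside the norm defining $T_n^*$ is at least $-2\epsilon_n\|g\|_\infty$. Thus, if $T_0(g^*)=c$ and $v\in\mathbf R$, then for large $n$,
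$$T_n^*(g,g^*+r_nve)=\sup_\theta\{\theta[F/t_n+g^*]+r_n\rho_n(\theta)\},$$
where
$$\rho_n(\theta)\equiv v\theta[e]+\frac{\epsilon_n}{r_n}\{\theta[g]-\mathcal D(\sqrt nF+g)(x)\}.$$
The $\rho_n$ are uniformly bounded. By Proposition 2.1 of Beare and Fang (2017), $\mathcal D(\sqrt nF+g)\to\mathcal M_{I_j}g-g$ uniformly on $I_j$. Applying (A.7) with and without the second term of $\rho_n$ gives, for $\Pi$-almost every $g^*$,
$$r_n^{-1}\{T_n^*(g,\cdot)-T_{t_n}\}(g^*+r_nve)\to-w_1\Delta(g,g^*).$$
Apply Lemma A.3(iii) to $Y_n=T_n^*(g,\cdot)-r_ns$ with $s\in\mathbf R$ fixed. Together with Theorem 2.1, this yields
$$P(T_n^*(g,\mathbb G)>c+r_ns)=\alpha+r_nh_F(c)\{w_2-w_1L_F(g)-s\}+o(r_n).$$
Since $h_F(c)>0$, it follows that, for every $g\in\mathcal C$,
$$\{q_n^\pm(g)-c\}/r_n\to w_2-w_1L_F(g).\tag{A.6}$$

Taking $g=0$ and using the Lipschitz property gives $|q_n^\pm(g)-c|\le Cr_n(1+\|g\|_\infty)$ for all $g$. By (A.5) and Gaussian tails, $P(\hat c^*_{1-\alpha}<\kappa_n)=o(r_n)$, so the floor may be ignored. As $L_F$ is 2-Lipschitz, (A.5), (A.6) and Lemma A.4 prove (2.1).

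*Step 3: Expand the rejection probability.* Apply Lemma A.3(iii) with $\tau_n=n^{-1/2}$ and
$$Y_n=T_{1/\sqrt n}-q_n^\pm+c\mp2\omega_n.$$
Since $q_n^\pm(g+r_nve)-q_n^\pm(g)=O(\epsilon_nr_n)$, its hypotheses hold with $\Lambda=w_1L_F-w_2$. For both signs,
$$P(Y_n(\mathbb G)>c)=P(T_{1/\sqrt n}(\mathbb G)>c)+r_nh_F(c)(w_1A_F-w_2)+o(r_n).$$
By (A.5), these two probabilities bracket the rejection probability up to $o(r_n)$. Theorem 2.1 at $t=n^{-1/2}\le t_n$ now gives (2.2).

*Step 4: Show that $0<A_F<\infty$.* Finiteness follows from $\Delta(g,g^*)\le2\|g\|_\infty$ and Lemma A.3(i). Limits of maximizing triples are maximizing, so $\Delta$ is lower semicontinuous on $\{T_0=c\}^2$. This set is the support of $\Pi\times\Pi$, so it suffices to find one pair in it with $\Delta>0$.

Take $g^*$ to be a positive multiple of $e$. On $\Theta_0$ we have $\theta[e]=pq$, so each maximizer consists of the endpoints and midpoint of a flat piece. Take $g\in\mathcal C$ that vanishes at all endpoints, is positive at all midpoints, and is not concave on $I_1$. After scaling both functions so that $T_0=c$, we have $\Delta(g,g^*)>0$. ∎

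**Proof of Theorem 3.1.** For (3.1), put $d=(t/\beta)^{2/(2\gamma'+1)}$. Then $\psi(du)/(t\sqrt d)\to u^{\gamma'+1}$ locally uniformly. By convexity, this ratio exceeds $u/2$ for all $u\ge1$ once $t$ is small. Brownian scaling and dominated convergence give (3.1).

Write $\varsigma=2/(2\gamma+1)$ and take $k=3$. Both $t_n^3$ and $B_F(n^{-1/2})$ are $o(t_n^\varsigma)$. Therefore (2.2) gives
$$n^{1/(2\gamma+3)}\mathcal E_n(U)=\bar A_U/z_n+o(z_n^{-1}+z_n^\varsigma),$$
$$n^{1/(2\gamma+3)}\mathcal E_n(F)=\bar A_F/z_n-\bar B_Fz_n^\varsigma+o(z_n^{-1}+z_n^\varsigma).$$
Since $\Gamma(z)\ge(z^{-1}+z^\varsigma)/C$, Part 1 follows.

For Part 2, note that $\epsilon_n+B_F(t_n)\ge n^{-1/(2\gamma+3)}/C$. By (2.1), along subsequences, $(\hat c_{1-\alpha}-c)/(\epsilon_n+B_F(t_n))$ converges in law to $1-w-wL_F(\mathbb G)$ for some $w\in[0,1]$. The map $L_F$ is continuous, nonnegative, positively homogeneous and not identically zero on $\mathcal C$. Hence $\{L_F(\mathbb G)<1\}$ and $\{L_F(\mathbb G)>4\}$ both have positive probability. The limit exceeds $1/3$ in absolute value on the first event if $w\le1/3$, and on the second otherwise. ∎

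**Proof of Theorem 3.2.** *Step 1: Locate the retained triples.* Work on the event $\Omega_n$ of Lemma A.4, with $n$ large. Every subinterval of a flat piece is retained. Subintervals $K,K'$ of equal length in a retained $[a,b]$ satisfy
$$|\sqrt{F(K)}-\sqrt{F(K')}|\le2\chi_n.$$
Taking the two halves shows that $F$ exceeds its chord by at most $2\chi_n$ at the midpoint. By concavity, $|\theta[F]|\le4\chi_n$ for every retained triple.

Let $\mathbb G^*$ be as in Lemma A.4. Outside conditional probability $C/n$, we have $N(\mathbb G^*)\le\log n$. Consider a retained triple with $\theta[\mathbb G^*]\ge c/2$. By Lemma A.1 with $t=4/\sqrt n$ and $R=\log n$, the interval $[a,b]$ overlaps some $I_j$ in length at least $(\log n)^{-3}/C$.

If $b>b_j$, compare $[b_j-y,b_j]$ with $[b_j,b_j+y]$, for $y$ at most $b-b_j$ and at most this overlap. Their masses differ by $\Psi_j(b_j+y)$. Hence, for small $y$,
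$$y^{\gamma+1}/C\le\Psi_j(b_j+y)\le C\chi_n\sqrt y.$$
With $d_n\equiv\chi_n^{2/(2\gamma+1)}=o((\log n)^{-3})$, this forces $b-b_j\le Cd_n$. Likewise $a_j-a\le Cd_n$.

*Step 2: Bound the quantile.* We have $q/(p+q)-\lambda=\theta[F]/(p+q)$. Replacing $\lambda$ by $q/(p+q)$ therefore changes $\theta[\mathbb G^*]$ by at most $Cn^{-1/2}\log^5n$. After this replacement, the value is at most the largest gap of the underlying bridge over a fixed interval of length $m_j+O(d_n)$ containing $[F(a_j),F(b_j)]$.

That gap dominates the gap over $[F(a_j),F(b_j)]$. By scaling, their distribution functions differ by at most $Cd_n$ on $[c/2,2c]$. A union bound over $j$ and Lemma A.4 give $\tilde c_{1-\alpha}\le c+Cs_n$. Since all of $\Theta_0$ is retained, also $\tilde c_{1-\alpha}\ge c-Cs_n$.

Now use Lemma A.3(iii) with $r_n=s_n$ and $Y_n=T_{1/\sqrt n}\pm Cs_n$. Together with Lemma A.4, Theorem 2.1 and $\ell(n^{-1/2})=O(s_n)$, this completes Part 1.

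*Step 3: The minimax statement.* On $\mathcal F_\gamma$ we have $J=1$, $m_1\ge1/16$, uniform constants in Assumption 2.1(iii), and $\Psi_1(b_1+y)\ge y^{\gamma+1}/(4\gamma+4)$ for $y\le1/4$. The bound on $\tilde c_{1-\alpha}$ used only these quantities and the bounds on $f$, so it is uniform.

For the converse, let $f^{(0)}(x)\propto2-(x-1/2)_+^\gamma$ on $[0,1)$. Obtain $f^{(1)}$ by replacing $f^{(0)}$ on $[0,1/2+d)$ by its average there, where $d=n^{-1/(2\gamma+1)}$. Both distributions lie in $\mathcal F_\gamma$ for large $n$. We have $\int(f^{(1)}-f^{(0)})^2\le d^{2\gamma+1}$ and $f^{(0)}\ge1/2$, so the Kullback–Leibler divergence between the two samples is at most 2. The masses of the flat pieces differ by at least $d/2$, and $c(F)=\sqrt{m_1}H^{-1}(1-\alpha)$. The two point bound (Tsybakov, 2009, Theorem 2.2) finishes the proof. ∎

It remains to prove the lemmas. None of their proofs uses the theorems above.

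**Lemma A.1.** *Let Assumption 2.1 hold and fix $s>0$. There are $C,\eta,t_0>0$ with the following property. Suppose that $R\ge1$, $N(g)\le R$ and $\theta[g]\ge s$. Suppose also that either $\theta\in\Theta_0$, or $|\theta[F]|\le tR$ with $t\le t_0$ and $R\le\log^2(1/t)$. Then*
$$\min\{\lambda p,(1-\lambda)q\}\ge R^{-3}/C,\qquad\theta[e]\ge R^{-6}/C.$$
*In the second case $F([a,b]\setminus I_j)\le t^\eta$ for some $j$. In both cases $[a,x]$ and $[x,b]$ overlap the same $I_j$ in mass at least $R^{-3}/C$.*

Note that if $N(g)\le R$, then $\theta[F/t+g]\ge s$ implies both $\theta[g]\ge s$ and $|\theta[F]|\le tR$.

*Proof.* Put $v=\lambda p+(1-\lambda)q$. By Jensen's inequality, $s\le Rv^{1/3}$. The two displayed bounds follow from
$$\theta[F]=(1-\lambda)q-\lambda p,\qquad\theta[e]=\lambda p^2+(1-\lambda)q^2+(2F(x)-1)\theta[F]\ge v^2-|\theta[F]|.$$

In the second case, concavity shows that $F$ exceeds its chord over $[a,b]$ by at most $|\theta[F]|/\min\{\lambda,1-\lambda\}\le\delta\equiv CtR^4$. Let $\sigma$ be the slope of this chord, and let $K=\{y:F(a)+\sqrt\delta\le F(y)\le F(b)-\sqrt\delta\}$. For $y\in K$,
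$$\sigma(y-a)\ge(1-\sqrt\delta)(F(y)-F(a))\ge(1-\sqrt\delta)f(y)(y-a),$$
and similarly $\sigma\le(1+\sqrt\delta)f(y)$. Hence $\inf_Kf/\sup_Kf\ge1-2\sqrt\delta$.

Distinct flat pieces have distinct slopes, so for small $t$ the set $K$ meets the interior of at most one. The rest of $K$ has at most two components, each of mass at most $(2\sqrt\delta/c_0)^{1/\nu}$ by Assumption 2.1(iii). This gives the bound $t^\eta$. The last claim follows since $t^\eta=o(R^{-3})$. ∎

**Lemma A.2.** *The density $h$ is continuous and positive on $(0,\infty)$. Let $S(z)$ be the supremum of $\theta[W+z_11_{\{0\}}+z_21_{\{1\}}]$ over triples in $[0,1]$. For each $s>0$, as $z\to0$ in $\mathbf R_+^2$,*
$$P(S(0)\le s<S(z))=\tfrac12sh(s)|z|^2+o(|z|^2).$$

*Proof.* Balabdaoui and Pitman (2011) show that $S(0)$ is distributed as $\max_i\sqrt{L_i}Y_i$. Here $(L_i)$ is the uniform stick-breaking sequence, and the $Y_i$ are i.i.d. maxima of Brownian excursions, independent of $(L_i)$. Their law is given by
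$$G_0(v)\equiv P(Y_1\le v^{-1/2})=1-2\sum_{i\ge1}(4i^2/v-1)\exp(-2i^2/v),$$
and $G_0$ is continuously differentiable on $[0,\infty)$. Conditioning on $L_1$ shows that $G(v)\equiv H(v^{-1/2})$ satisfies $vG(v)=\int_0^vG_0(v-u)G(u)\,\mathrm du$. Thus $G$ is continuous, and then continuously differentiable, on $(0,\infty)$.

Gaussian measures are log-concave (Borell, 1974) and $S(0)$ is convex in $W$, so $\log H$ is concave. Since $0<H<1$ on $(0,\infty)$ and $H(\infty)=1$, the density $h$ cannot vanish.

For the expansion, let $r\to0$ and put $g_r(z)\equiv r^{-1}P(S(0)\le s<S(\sqrt rz))$. This function is nondecreasing in each coordinate. Fix $\sigma\in\mathbf R_+^2$, and let $V$ be the largest gap of a two-sided $W$ over $[-\sigma_1^2r,1+\sigma_2^2r]$. By scaling,
$$r^{-1}P(S(0)\le s<V)=r^{-1}\big\{H(s)-H(s/\sqrt{1+r|\sigma|^2})\big\}\to\tfrac12sh(s)|\sigma|^2.$$

Let $\sqrt r\xi_1$ and $\sqrt r\xi_2$ be the maximal increments of $W$ on the two added segments, measured from $0$ and from $1$. They are independent of each other and of $S(\cdot)$, and $\xi_i$ is distributed as $|\mathcal N(0,\sigma_i^2)|$.

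Outside probability $o(r)$, the Hölder seminorm of $W$ on $[-1,2]$ is at most $R=\log(1/r)$. A triple of value at least $s/2$ then has both arms longer than $R^{-3}/C$, and chords of that length have absolute slope at most $CR^3$. Over an added segment, such a chord changes by less than $r^{3/4}$. Clipping and extending chords as in the proof of (A.3) gives
$$Eg_r((\xi-r^{1/4})_+)-o(1)\le\tfrac12sh(s)|\sigma|^2\le Eg_r(\xi+r^{1/4})+o(1),$$
where only coordinates with $\sigma_i>0$ are shifted.

Use the left inequality with $\sigma_1=\sigma_2$ large. By monotonicity, for every $\delta>0$ we get $g_r(z)\le C_\delta\exp(\delta|z|^2)$ for all $z$ and all small $r$. By dominated convergence of the shifted densities, the shifts may be dropped. Thus
$$Eg_r(\xi)\to\tfrac12sh(s)E|\xi|^2\quad\text{for every }\sigma.$$
Up to normalization, these expectations are Laplace transforms in the variables $z_i^2$. Helly's selection theorem and uniqueness of Laplace transforms give $g_r(z)\to\frac12sh(s)|z|^2$ on the open quadrant. Taking one $\sigma_i$ equal to zero gives the same on each axis. By monotonicity the convergence is locally uniform on $\mathbf R_+^2$. Now take $r=|z|^2$. ∎

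**Lemma A.3.** *Let Assumption 2.1 hold, and let $\tau_n,r_n\to0$ be positive sequences.*

*(i) As $\delta\downarrow0$, the law of $\mathbb G$ given $c<T_0(\mathbb G)\le c+\delta$ converges weakly to a law $\Pi$. Its support is $\{g\in\mathcal C:T_0(g)=c\}$, and $\int N\,\mathrm d\Pi<\infty$.*

*(ii) For $\Pi$-almost every $g$, $\theta[e]$ takes a single value $D(g)>0$ on $\Theta(g)$. Moreover, for any uniformly bounded functions $\rho_n$ of triples that converge uniformly on $\Theta_0$ to a continuous $\rho$,*
$$\sup_\theta\{\theta[F/\tau_n+g]+r_n\rho_n(\theta)\}=c+r_n\max_{\Theta(g)}\rho+o(r_n).\tag{A.7}$$

*(iii) Suppose that $\tau_n^k\le r_n$ for some $k$. Let $Y_n:\mathcal C\to\mathbf R$ be measurable, with $|Y_n(g)-T_{\tau_n}(g)|\le Cr_n(1+\|g\|_\infty)$. Suppose that $r_n^{-1}(Y_n-T_{\tau_n})(g+r_nve)\to\Lambda(g)$ for $\Pi$-almost every $g$ and all $v\in\mathbf R$. Then*
$$P(Y_n(\mathbb G)>c)-P(T_{\tau_n}(\mathbb G)>c)=r_nh_F(c)\int\Lambda\,\mathrm d\Pi+o(r_n).$$

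*Proof.* The variable $\xi=-6\int\mathbb G\,\mathrm dF$ is $\mathcal N(0,3)$; denote its density by $\varphi$. A covariance calculation shows that it is independent of $\mathbb G^\perp\equiv\mathbb G-\xi e$.

Since $\theta[e]=pq$ on $\Theta_0$, for $g\in\mathcal C$ the map $y\mapsto T_0(g+ye)$ is convex and nondecreasing, with limits $0$ and $\infty$. It therefore equals $c$ at a unique point $y_g$. The map $g\mapsto\bar g\equiv g+y_ge$ is a continuous retraction of $\mathcal C$ onto $\{T_0=c\}$.

For $R\ge1$ and $\delta\le c/2$, we claim that
$$\operatorname{diam}\{y:|y|\le R,\ |T_\tau(g+ye)-c|\le\delta\}\le C\delta(N(g)+R)^6.\tag{A.8}$$
This holds for $\tau=0$, and for small $\tau>0$ provided $N(g)+R\le\log^2(1/\tau)$. Indeed, let $y<y'$ belong to the set. By Lemma A.1, nearly maximizing triples at $y$ have $\theta[e]\ge(N(g)+R)^{-6}/C$. Evaluating them at $y'$ proves (A.8).

*Part (i).* Summing (A.8) against $\varphi$ gives $P(|T_0(g+\xi e)-c|\le\delta)\le C\delta(1+N(g))^6$. The right and left derivatives of $y\mapsto T_0(\bar g+ye)$ at zero are the maximum $D^+$ and the minimum $D^-$ of $\theta[e]$ over $\Theta(\bar g)$. Condition on $\mathbb G^\perp$. For bounded continuous $\vartheta$, dominated convergence gives
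$$\delta^{-1}E[\vartheta(\mathbb G);\,c<T_0(\mathbb G)\le c+\delta]\to E[\vartheta(\bar{\mathbb G})\varphi(y_{\mathbb G^\perp})/D^+]\equiv h_F(c)\int\vartheta\,\mathrm d\Pi.\tag{A.9}$$
Thus $\Pi$ is equivalent to the law of $\bar{\mathbb G}$, which identifies its support. By Lemma A.1, $1/D^+\le C(1+N(\mathbb G^\perp)+|y_{\mathbb G^\perp}|)^6$, which gives the moment bound.

*Part (ii).* The same limit from the left has $D^-$ in place of $D^+$. For $\vartheta=1$ both limits equal $h_F(c)$, so $D^-=D^+$ almost surely.

Almost surely, the Brownian difference quotients from each endpoint of $I_j$ into its interior are unbounded above, and adding a multiple of $e$ preserves this. A triple that uses an endpoint of $I_j$ can then be improved by moving that endpoint inward. Hence, for $\Pi$-almost every $g$, all triples in $\Theta(g)$ lie in the interior of a flat piece.

Let $\theta_n$ attain the supremum in (A.7) to within $o(r_n)$. Then $\theta_n[F/\tau_n+g]\ge c-o(1)$. By Lemma A.1, the weights and arms of $\theta_n$ stay away from zero, and its middle point lies in some $I_j$. Also $\lambda\Psi_j(a)+(1-\lambda)\Psi_j(b)=|\theta_n[F]|\to0$. All limit points of $\theta_n$ therefore belong to $\Theta(g)$. As these are interior, $\theta_n\in\Theta_0$ eventually, which gives the upper bound in (A.7). The lower bound follows by evaluating on $\Theta(g)$.

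*Part (iii).* At a cost $o(r_n)$, restrict to $N(\mathbb G^\perp)\le\log(1/r_n)$ and $|\xi|\le\log(1/r_n)$, so that (A.8) applies. Given $\mathbb G^\perp=g$, the difference of the two probabilities, divided by $r_n$, is
$$r_n^{-1}\int\big[1\{Y_n(g+ye)>c\}-1\{T_{\tau_n}(g+ye)>c\}\big]\varphi(y)\,\mathrm dy$$
over the restricted range. The integrand vanishes unless $|T_{\tau_n}(g+ye)-c|\le Cr_n(1+N(g)+|y|)$. By (A.8), the range $R-1\le|y|\le R$ contributes at most $C\varphi(R-1)(N(g)+R)^7$. This bound is summable in $R$ and integrable in $g$. It therefore suffices to find the limit for fixed $g$ on a bounded interval containing $y_g$ in its interior.

By (A.7), $T_{\tau_n}(\bar g+r_nve)=c+r_nDv+o(r_n)$. By (A.8), only points $y=y_g+r_nv$ with bounded $v$ contribute. The limit is
$$\varphi(y_g)\int\big[1\{Dv+\Lambda(\bar g)>0\}-1\{Dv>0\}\big]\mathrm dv=\varphi(y_g)\Lambda(\bar g)/D.$$
Taking expectations and using (A.9) proves the claim. ∎

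**Lemma A.4.** *Let $F$ be continuous. Let $\Omega_n$ be the event that $|\sqrt{\mathbb F_n(K)}-\sqrt{F(K)}|\le C\sqrt{n^{-1}\log n}$ for all intervals $K$. With suitable universal constants, $P(\Omega_n^c)\le C/n$, and:*

*(i) $\sqrt n\{\mathbb F_n-F\}$ can be coupled with $\mathbb G$ so that their uniform distance exceeds $Cn^{-1/2}\log n$ with probability at most $C/n$.*

*(ii) Given any sample in $\Omega_n$, $\sqrt n\{\mathbb F_n^*-\mathbb F_n\}$ can be coupled with a copy $\mathbb G^*$ of $\mathbb G$ so that their uniform distance exceeds $Cn^{-1/2}\log^2n$ with probability at most $C/n$.*

*Proof.* We may take $F$ uniform. The bound on $P(\Omega_n^c)$ follows from Bernstein's inequality and a union bound over intervals with endpoints $i/n$. Part (i) is the theorem of Komlós, Major and Tusnády (1975).

Given the data, the bootstrap process is a uniform empirical process composed with $\mathbb F_n$. By (i), it suffices to couple $\mathbb B\circ\mathbb F_n$ with a bridge. Take a dyadic grid whose mesh is of order $n^{-1}\log n$, with a large constant. Let $\mu$ be the empirical or the Lebesgue measure. At grid points, the Haar expansion gives $\mathbb B(\mu[0,u])=\sum_IZ_I\phi_I^\mu(u)$. The sum runs over dyadic intervals $I$ longer than the mesh, with halves $I_\pm$, the $Z_I$ are independent standard normal variables, and
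$$\phi_I^\mu(u)=\sqrt{\frac{\mu(I_-)\mu(I_+)}{\mu(I)}}\left\{\frac{\mu(I_-\cap[0,u])}{\mu(I_-)}-\frac{\mu(I_+\cap[0,u])}{\mu(I_+)}\right\}.$$
Use the same $Z_I$ for both measures.

On $\Omega_n$, the masses in this formula differ between the two measures by $O(\sqrt{|I|n^{-1}\log n})$, and $\mu(I_\pm)$ is of order $|I|$. The derivatives of the formula with respect to the masses are $O(|I|^{-1/2})$. So the two versions of $\phi_I$ differ by $O(\sqrt{n^{-1}\log n})$.

At each $u$ only $O(\log n)$ terms are nonzero, and $\max_I|Z_I|\le C\sqrt{\log n}$ outside probability $C/n$. This gives the required bound on the grid. Each cell has both masses of order $n^{-1}\log n$, so outside probability $C/n$ both processes oscillate by at most $Cn^{-1/2}\log n$ within cells. ∎
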